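# Exact unshifted Newton solves do not improve the dimension-free complexity of smooth minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In large-scale trust-region methods, an approximation to the Hessian often serves both as the preconditioner and as the matrix defining the trust-region norm. We ask what this can achieve in the worst case when the approximation is exact. We consider arbitrary randomized methods which may, in exact arithmetic, multiply by the Hessian, solve unshifted Newton systems, and treat the nonpositive eigenvalues in any way. The objective has Lipschitz gradient and Hessian, the tolerance $\epsilon$ is small, and the dimension is polynomial in the bounds that follow. We prove that such methods need $\Omega(\epsilon^{-1/2})$ operations to minimize a convex function, however small the positive Lipschitz constant of its Hessian. They need $\Omega(\epsilon^{-7/4})$ operations to find an $\epsilon$-stationary point of a nonconvex function. Gradient methods attain both bounds, while shifted solves, as used in Euclidean trust-region methods, beat both. The nonconvex bound appears to be new for randomized methods even without the Newton solves. Our examples are ill conditioned, polynomially so in the convex case and exponentially so in the nonconvex case.

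## 1 Introduction

A trust-region method for minimizing a function $f$ needs a norm in which to measure its steps. When the problem is large, it usually needs a preconditioner as well. In the Lanczos method of Gould, Lucidi, Roma and Toint (1997), as in the truncated conjugate-gradient method which it extends, a single matrix $M$ plays both parts. It is natural to build $M$ from the Hessian $H$. The ideal choice would seem to be $H$ itself when this is positive definite, and its absolute value $|H|$ otherwise (see Gould and Nocedal, 1998).

Gould et al. argued that such a weighting should be essential for many large problems. Yet in their experiments the choice $M=I$ was often the best. One might blame the quality of the preconditioners, or the rules for accepting steps and changing the radius. In this paper we remove both possible causes. We supply exact solves with $H$ and $|H|$, and exact directions of negative curvature, and we let a method use them in any way it likes. We show that, in the worst case and in high dimension, the method is then no faster than one which sees only gradients.

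To be more precise, suppose that the gradient and Hessian of $f$ have Euclidean Lipschitz constants $L_1$ and $L_2>0$. We prove two results, both for randomized methods in exact arithmetic.

1. If $f$ is convex, with a minimizer within distance $D$ of the starting point, then of order $\sqrt{L_1D^2/\epsilon}$ operations are needed to come within $\epsilon$ of the minimum. This is the bound attained by the gradient method of Nesterov (1983), and it does not depend on $L_2$.

2. If $f$ is nonconvex, with initial optimality gap at most $\Gamma$, and $\epsilon$ is small, then of order $\Gamma L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}$ operations are needed to find a gradient of norm at most $\epsilon$. This is the bound attained by the gradient method of Li and Lin (2023). It remains valid if the method may also solve a small multiple of $\Gamma L_2^{1/2}\epsilon^{-3/2}$ Euclidean trust-region subproblems exactly.

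By contrast, solves with the *shifted* matrices $H+\lambda I$ reduce these counts. They give order $(L_2D^3/\epsilon)^{2/7}$, up to a logarithm, in the first case (Monteiro and Svaiter, 2013), and order $\Gamma L_2^{1/2}\epsilon^{-3/2}$ in the second (Nesterov and Polyak, 2006). Thus the shift in a Euclidean trust-region step supplies something which no use of Newton directions can replace.

The dimension of our examples grows as the cube of the lower bound. Their Hessians have small positive eigenvalues, polynomially small in the first result and exponentially small in the second. The Newton solves that we allow leave these eigenvalues unmodified. The results say nothing about preconditioners, such as band or incomplete factorizations, which read individual entries of $H$.

It is known that particular Newton methods may be slow (Cartis, Gould and Toint, 2010), and that a trust region may be better than a linesearch on particular functions (Karimireddy, Stich and Jaggi, 2018). Those examples do not restrict other uses of the same information. Arjevani, Shamir and Shiff (2019) showed that deterministic methods with full access to the Hessian of a convex function need of order $\min\{\sqrt{L_1D^2/\epsilon},(L_2D^3/\epsilon)^{2/7}\}$ evaluations. This agrees with our first bound only when $L_2$ is large.

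For nonconvex functions, Carmon, Duchi, Hinder and Sidford (2020) proved the bound $\epsilon^{-3/2}$ for randomized methods with full Hessians. The same authors (2021) proved $\epsilon^{-12/7}$ for deterministic gradient methods, and Zhou (2026) raised this to $\epsilon^{-7/4}$, again for deterministic gradient methods. We know of no earlier $\epsilon^{-7/4}$ bound for randomized methods.

Several ingredients of our proofs are borrowed. Chains of variables which can only be discovered in order are classical, and we use them as in Carmon et al. (2020). The insertion of a long quadratic chain between successive nonlinear couplings is the mechanism of Zhou (2026). Randomized matrix-vector methods have been analysed by means of random rotations and highly multiple eigenvalues by Chewi, de Dios Pont, Li, Lu and Narayanan (2024) and by Dereziński, Epperly and Meyer (2026). Section 3 is a variant of that idea which tolerates nonlinear terms. Smoothed maxima appear in Guzmán and Nemirovski (2015), and with exponentially distributed offsets in Loginov et al. (2026). What we add is a way of making the *inverse* of the Hessian uninformative, and a way of keeping negative curvature apart from the undiscovered variables.

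The operations that we allow are defined in Section 2. In Section 3 we show how to hide a chain from a randomized method, and in Section 4 how to hide it from Newton solves. The two lower bounds are proved in Section 5. Their consequences for trust-region methods are given in Section 6, and some open questions in Section 7.

## 2 The problem and the methods considered

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $g$ and $H$ for the gradient and Hessian of $f$, and $H^+$ for the pseudo-inverse of $H$. We say that $f\in C^2$ is *$(L_1,L_2)$-smooth* if

$$\|H(p)\|\le L_1\quad\text{and}\quad\|H(p)-H(p')\|\le L_2\|p-p'\|\quad\text{for all } p,p'. \tag{2.1}$$

A method learns about $f$ through *calls*. In a call it supplies a point $p$, a vector $v$ and a function $\psi:\mathbb R\to\mathbb R$. It receives

- the value $f(p)$ and the gradient $g(p)$,
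- the eigenvalues of $H(p)$, and the norms of the projections of $v$ on its eigenspaces, and
- the vector $\psi(H(p))v$.

We speak of a *Newton call* if, for some constants $a$ and $b$,

$$\psi(\theta)=a\theta+b/\theta\quad\text{for all }\theta>0. \tag{2.2}$$

No condition is placed on $\psi(\theta)$ for $\theta\le0$. Thus a Newton call can return $Hv$, $H^+v$, $|H|v$, $|H|^+v$, or the projection of $v$ on any eigenspace of negative curvature. Every other call is *general*. In particular, a solve with $H+\lambda I$ for $\lambda>0$ is a general call.

A *method* is any measurable rule which chooses each call from the previous replies and from its own random numbers. It knows the dimension and all the constants of the problem. Its points and vectors may be of any size, and need not lie in the span of earlier replies. Evaluations made during a linesearch count as calls, and so does the final output. These definitions are unaffected by the rescaling

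$$f(p)\ \to\ \sigma f(p/r),\qquad \sigma,r>0. \tag{2.3}$$

Throughout, $c$ and $C$ denote positive absolute constants. When a matrix with scalar entries is applied to a vector made up of blocks in $\mathbb R^d$, each entry stands for that multiple of $I_d$.

## 3 Hiding a chain from a randomized method

Let $N$ be a positive integer, and put $d=400N^2$ and $n=Nd$. We write $x\in\mathbb R^n$ as $(x_1,\dots,x_N)$ with blocks $x_i\in\mathbb R^d$, and we fix a unit vector $\xi\in\mathbb R^d$. The quadratic terms in our examples will treat all directions in $\mathbb R^d$ alike, while the solution will have its blocks along $\xi$.

For a subspace $Z\subseteq\mathbb R^d$, let $Z^+=Z+\operatorname{span}\{\xi\}$ and

$$\mathcal W(k,Z)=\{x \mid x_i\in Z^+\text{ for } i\le k,\ \ x_i\in Z\text{ for } i>k\}. \tag{3.1}$$

We write $\mathcal W^2(k,Z)$ for the set of pairs of such vectors. We say that $Z$ is *remote* if the orthogonal projection $P_Z\xi$ has norm at most $\frac12$. In this case $\xi$ is at distance at least $\sqrt3/2$ from $Z$.

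Now let $U$ be a uniformly distributed $n$ by $n$ orthogonal matrix. We consider a process which uncovers $U$ gradually. It starts with $k=0$ and $Z=\{0\}$, and at all times the restriction of $U^T$ to $\mathcal W(k,Z)$ is revealed. It has two operations. The first is to increase $k$. The second is to *absorb* a vector $h\in\mathbb R^n$. This means that we take the component $h_\perp$ of $h$ orthogonal to $U^T\mathcal W(k,Z)$, reveal $Uh_\perp$, and add the $N$ blocks of $Uh_\perp$ to $Z$. Afterwards $Uh$ is known and lies in $\mathcal W(k,Z)$.

**Lemma 3.1** *Suppose that the operations are chosen using only the revealed data and random variables independent of $U$, and that at most $5N$ vectors are absorbed. Then, with probability at least $9/10$, $Z$ is remote throughout.*

**Proof.** Fix the independent random variables. Each operation reveals values of $U$ or $U^T$ at vectors determined by the data already revealed. By induction and the invariance of the uniform distribution, $U$ is therefore conditionally uniform among the orthogonal matrices which agree with the revealed restriction.

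Hence, if $h_\perp\ne0$, the direction of $Uh_\perp$ is that of a standard Gaussian vector in $\mathcal W(k,Z)^\perp$. The blocks of such a vector are independent. They are standard Gaussian in $(Z^+)^\perp$ for $i\le k$, and in $Z^\perp$ for $i>k$.

Adding the first $k$ blocks to $Z$ gives a subspace $Z_1$ with $P_{Z_1}\xi=P_Z\xi$. The projections of the other blocks on $Z_1^\perp$ span a uniformly distributed subspace of $Z_1^\perp$ of dimension at most $N$. As $\dim Z_1\le5N^2\le d/2$, the expected increase in $\|P_Z\xi\|^2$ is at most $2N/d$.

The final value of $\|P_Z\xi\|^2$ thus has expectation at most $10N^2/d=1/40$. This quantity never decreases, and so the result follows from Markov's inequality. □

## 4 Hiding a chain from Newton solves

Let $A$ be a lower bidiagonal $N$ by $N$ matrix. A product with $A^TA$ passes information from one block to its neighbours, whereas a solve with $A^TA$ may pass it along the whole chain. To prevent this, we introduce slack variables $y\in\mathbb R^n$ and a small $\eta>0$. The Hessian of $\frac12\|Ax+\eta y\|^2+R(x)$ is

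$$S^T\begin{pmatrix}\nabla^2R&0\\0&I\end{pmatrix}S,\quad\text{where}\quad S=\begin{pmatrix}I&0\\A&\eta I\end{pmatrix}\quad\text{and}\quad S^{-1}=\begin{pmatrix}I&0\\-A/\eta&I/\eta\end{pmatrix}. \tag{4.1}$$

Its inverse involves $A$, but not the inverse of $A$. Since $A$ is lower bidiagonal,

$$S^{\pm T}\mathcal W^2(k,Z)\subseteq\mathcal W^2(k,Z)\quad\text{and}\quad S^{\pm1}\mathcal W^2(k,Z)\subseteq\mathcal W^2(k+1,Z). \tag{4.2}$$

Of course, free slack variables would make the problem trivial. We must therefore penalize $y$, and do so in such a way that the method sees almost none of the curvature of the penalty. We give two constructions. In both, $\pi$ is a fixed even $C^\infty$ probability density supported on $[-1,1]$.

**Lemma 4.1** *There are a constant $\rho$, depending only on $N$, and a random even convex function $w$ on $\mathbb R^n$, determined by independent numbers $a_1,\dots,a_N$, with the following properties.*

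1. *$w$ is $(1,1)$-smooth, and $\langle\nabla w(y),y\rangle\ge\|y\|-n\rho$ for all $y$.*
2. *Suppose that each of the points $y^{(1)},\dots,y^{(N)}$ is chosen so that $y^{(j)}$ depends only on $a_1,\dots,a_{j-1}$ and on independent random variables. Then, with probability at least $9/10$, for every $j$ the function $w$ agrees near $y^{(j)}$ with an affine function $w_j$ determined by $y^{(j)}$ and $a_1,\dots,a_j$.*

**Proof.** Let $\delta=1/(80Nn2^N)$, and let $a_j$ be uniform on $[\delta^j,2\delta^j]$. Define

$$\omega(t)=\mathbb E\,\Big|\,t-\sum_{j=1}^N\varepsilon_ja_j-\delta^{N+1}\zeta\,\Big|,$$

where the expectation is over independent random signs $\varepsilon_j$ and a variable $\zeta$ with density $\pi$. This function is even, convex and smooth, and $\omega(t)=|t|$ for $|t|\ge1$. In particular $t\omega'(t)\ge|t|-1$. Its second and third derivatives have bounds which depend only on $N$. Thus

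$$w(y)=\rho\sum_{l=1}^n\omega(y_l/\rho),$$

where the sum is over the scalar components of $y$, has the first property when $\rho$ is large enough.

The part $\sum_{i>j}\varepsilon_ia_i+\delta^{N+1}\zeta$ of the random shift has mean zero and modulus less than $4\delta^{j+1}$. Suppose that $t$ is further than $4\delta^{j+1}$ from each of the $2^j$ numbers $\sum_{i\le j}\varepsilon_ia_i$. Then, near $t$, $\omega$ agrees with $\mathbb E|t-\sum_{i\le j}\varepsilon_ia_i|$, which is affine there.

Given $t$ and $a_1,\dots,a_{j-1}$, any one of these $2^j$ numbers lies within $4\delta^{j+1}$ of $t$ with probability at most $8\delta$, because $a_j$ has density $\delta^{-j}$. Summing over the signs, the $n$ components and the $N$ points bounds the probability of failure by $8\delta Nn2^N=1/10$. □

The constant $\rho$ here is exponentially large. Our second penalty needs only polynomial scales, at the price of showing one new direction of curvature at each call.

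**Lemma 4.2** *There are a number $\Lambda\ge1$, bounded by a polynomial in $N$, and a random even convex $(\Lambda,\Lambda)$-smooth function $w$ on $\mathbb R^n$ with the following properties.*

1. *With probability at least $19/20$, $w(y)-w(0)\ge\|y\|$ whenever $\|y\|\ge1$.*
2. *There is a rule which, on being given the $j$-th of $N$ points $y^{(j)}$, reveals an index $i_j$ and one real number. Suppose that each point depends only on the data revealed earlier and on independent random variables. Then, with probability at least $9/10$, for every $j$ the function $w$ agrees near $y^{(j)}$ with a smooth convex function $w_j$. This function is determined by the revealed data and depends only on the scalar components $i_1,\dots,i_j$.*

**Proof.** Let $\tau_1,\dots,\tau_n$ be independent exponential variables with mean one. Put $\delta=1/(30Nn^2)$ and $\ell=2+\log(20n)$, and define

$$w(y)=\mathbb E\max_{1\le l\le n}\big(|\ell\sqrt n\,y_l+\delta\zeta_l|-\tau_l\big), \tag{4.3}$$

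where the expectation is over independent $\zeta_l$ with density $\pi$. This is the convolution of a Lipschitz convex function with a smooth product kernel. Its partial derivatives of orders two and three are thus bounded by polynomials in $\ell\sqrt n$ and $1/\delta$, which gives $\Lambda$.

With probability at least $19/20$, every $\tau_l$ is at most $\ell-2$. Then Jensen's inequality gives $w(y)\ge\ell\|y\|-(\ell-2)$, while $w(0)\le1$. The first property follows.

Given $y^{(j)}$, the rule considers the values $\ell\sqrt n|y^{(j)}_l|-\tau_l$ for the indices not yet revealed. It reveals the index $i_j$ of the largest, together with $\tau_{i_j}$. Let $w_j$ be (4.3) with the maximum restricted to $i_1,\dots,i_j$. If no two of the values considered are within $3\delta$ of each other, the remaining indices cannot attain the maximum in (4.3) near $y^{(j)}$, and $w=w_j$ there.

The earlier revelations only impose known lower bounds on the unrevealed $\tau_l$. These are therefore conditionally independent shifted exponential variables, with densities at most one. The probability that two of the values are within $3\delta$ is at most $3n^2\delta$ at each point, and at most $1/10$ in all. □

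We may now combine the rotation with the penalty. Our objective functions have the form

$$f(x,y)=\hat f(Ux,Uy)+\gamma w(y). \tag{4.4}$$

Here $\hat f$ is a fixed function on $\mathbb R^{2n}$, $\gamma>0$, and $w$ is one of the two penalties, drawn independently of $U$. We refer to $(Ux,Uy)$ as the *hidden coordinates* of $(x,y)$.

**Lemma 4.3** *Suppose that each permitted $\psi$ is assigned a positive integer cost $\nu(\psi)$ such that*

$$\nabla\hat f(p)\in\mathcal W^2(k+\nu(\psi),Z)\quad\text{and}\quad\psi(\nabla^2\hat f(p)+E)v\in\mathcal W^2(k+\nu(\psi),Z) \tag{4.5}$$

*whenever $Z$ is remote, $p,v\in\mathcal W^2(k,Z)$, and $E$ is positive semi-definite with range in $\mathcal W^2(k,Z)$. If $w$ is the penalty of Lemma 4.1, suppose this only for $E=0$. Apply to (4.4) any method whose calls have total cost less than $N$. Then, with probability at least $4/5$, at every point $(x,y)$ at which it calls, the last block of $Ux$ lies in a remote subspace.*

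**Proof.** We define a simulated run, in which the replies are built from revealed data alone. At the $j$-th call, we reveal the next datum of the penalty, and so obtain $w_j$. (For the first penalty, we take $w_j=0$ if the test in the proof of Lemma 4.1 fails.) We then absorb the two halves of the point and the two halves of the vector supplied by the method. For the second penalty, we also absorb the coordinate vector with index $i_j$.

In hidden coordinates, the point $p$, the vector $v$ and the Hessian $E$ of $\gamma w_j$ are now known. Both vectors, and the range of $E$, lie in $\mathcal W^2(k,Z)$. For the first penalty, $E=0$. We can therefore compute all the scalars in the reply, with $w_j$ in place of $w$, and also the two vectors in (4.5). We increase $k$ by $\nu(\psi)$, project these two vectors on $\mathcal W^2(k,Z)$, and map them back by $U^T$, which is known there. Finally, we add $(0,\gamma\nabla w_j(y))$ to the gradient.

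The simulated calls depend on $U$ and on $w$ only through revealed data. Lemma 3.1 and the relevant penalty lemma thus apply. With probability at least $4/5$, $Z$ is always remote and every $w_j$ agrees locally with $w$.

In this event, (4.5) shows that the projections change nothing. By induction on $j$, the simulated run is then the true one. Since $k<N$ throughout, the last block of $Ux$ lies in $Z$ at every call. □

## 5 The lower bounds

### 5.1 Convex functions

A convex quadratic is minimized by one Newton solve. Our first theorem shows that this advantage disappears as soon as the Hessian is allowed to vary at all.

**Theorem 5.1** *Let $L_1,L_2,D,\epsilon>0$, and suppose that*

$$N=\Big\lfloor\sqrt{L_1D^2/(50\epsilon)}\Big\rfloor\ge2 .$$

*Consider any method which makes fewer than $N$ calls, all of them Newton calls. Then there is a strongly convex $(L_1,L_2)$-smooth function $f$ of $800N^3$ variables, whose minimizer has norm at most $D$, such that with probability at least $3/4$ every point $p$ at which the method calls satisfies $f(p)-\min f>\epsilon$. The condition numbers of the Hessians of $f$ are bounded by a polynomial in $N$ and $1+L_1/(L_2D)$.*

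**Proof.** Let $(Ax)_1=x_1$ and $(Ax)_i=x_i-x_{i-1}$ for $i>1$, and let $b=(\xi,0,\dots,0)$. We use (4.4) with the penalty of Lemma 4.2 and with

$$\hat f(x,y)=\tfrac12\|Ax-b+\eta y\|^2+\tfrac12\eta\|x\|^2 .$$

The constants are

$$r=\frac{D}{\sqrt{2N}},\qquad\gamma=\frac1\Lambda\min\Big\{\frac12,\frac{5rL_2}{L_1}\Big\}\qquad\text{and}\qquad\eta=\frac{\gamma}{20N^2}.$$

We first verify (4.5) with cost one. The Hessian $H_0$ of $\hat f$ is (4.1) with $\nabla^2R=\eta I$. By (4.2), both $H_0$ and $H_0^{-1}$ map $\mathcal W^2(k,Z)$ into $\mathcal W^2(k+1,Z)$. The gradient of $\hat f$ at a point of $\mathcal W^2(k,Z)$ lies there too, since $b\in\mathcal W(1,Z)$. The matrix $H=H_0+E$ is positive definite, so a Newton call returns a combination of

$$Hv=H_0v+Ev\quad\text{and}\quad H^{-1}v=H_0^{-1}(v-EH^{-1}v).$$

Both lie in $\mathcal W^2(k+1,Z)$, because the range of $E$ lies in $\mathcal W^2(k,Z)$.

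Hence, with probability at least $3/4$, the conclusion of Lemma 4.3 and the first property in Lemma 4.2 both hold. By averaging, we may fix $U$ and $w$ so that the latter holds, and the former has probability at least $3/4$ over the method's own random numbers. We work in hidden coordinates, and write $\bar f=f-\gamma w(0)$. Each of the three terms of $\bar f$ is nonnegative.

At $x=(\xi,\dots,\xi)$ and $y=0$ we have $\bar f=\eta N/2$, which is at most $1/(40N)$ and less than $\gamma$. The minimizer therefore satisfies $\|x\|^2\le N$ and $\|y\|<1$, and has norm at most $\sqrt{2N}$.

Now suppose that $x_N$ lies in a remote subspace. The blocks of $Ax-b$ sum to $x_N-\xi$, and so $\|Ax-b\|\ge\sqrt{3/(4N)}$. If $\bar f(x,y)\le1$, then $\|y\|\le1/\gamma$, and thus $\eta\|y\|\le1/(20\sqrt N)$. It follows in every case that $\bar f(x,y)>1/(4N)$, and hence that

$$f(x,y)-\min f>1/(5N).$$

Since $\|A\|\le2$, the function $f$ is $(5,\gamma\Lambda)$-smooth. Moreover, if $Q=\|Ax+\eta y\|^2+\eta\|x\|^2$, then $\|x\|^2\le Q/\eta$ and $\eta^2\|y\|^2\le8Q/\eta$. The eigenvalues of the Hessian are thus at least $\eta^3/9$, which gives the bound on the condition number.

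Finally, we apply (2.3) with $\sigma=L_1r^2/5$. The new function is $(L_1,L_2)$-smooth, and its minimizer has norm at most $D$. The gap at each of the method's points exceeds $\sigma/(5N)=L_1D^2/(50N^2)\ge\epsilon$. □

### 5.2 A nonconvex example

A further difficulty arises when $f$ is nonconvex. An eigenvector belonging to a negative eigenvalue $-\lambda$ satisfies a system shifted by $\lambda$, and might expose an entire chain. We avoid this by placing a *switch* in front of each chain. The switch is never coupled to the preceding and the following chain at the same time.

We start with the chain. Let $m\ge1$. For $z=(z_0,\dots,z_m)$, put $\zeta_0=z_0$, $\zeta_m=z_m$, and $\zeta_i=\sqrt m\,z_i$ for $0<i<m$. Define

$$(A_mz)_0=0\quad\text{and}\quad(A_mz)_i=\sqrt m\,(\zeta_i-\zeta_{i-1})\quad(1\le i\le m). \tag{5.1}$$

Then $A_m$ is lower bidiagonal and $\|A_m\|\le2m$.

Next, fix a nonincreasing $C^\infty$ function $\chi$ which equals one on $(-\infty,\frac14]$ and zero on $[1,\infty)$. For $u,u_0\in\mathbb R^d$, let

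$$\beta(u;u_0,r)=\chi(\|u-u_0\|^2/r^2).$$

This equals one within distance $r/2$ of $u_0$, and vanishes beyond distance $r$. Its derivatives have bounds independent of $d$, and

$$\langle-\nabla\beta(u;u_0,r),u-u_0\rangle\ge0. \tag{5.2}$$

We set

$$\beta_1(u)=\beta(u;\xi,\tfrac12),\qquad\beta_2(u)=\beta(u;\xi,\tfrac18)\qquad\text{and}\qquad\phi(u)=4+4\sin\big(\tfrac14(\langle u,\xi\rangle-1)\big).$$

Thus $0\le\phi\le8$, $\|\nabla^2\phi\|\le\frac14$ and $\nabla\phi(\xi)=\xi$. Choose an absolute constant $\alpha\in(0,\frac14]$ so small that the Hessian of $\alpha\beta_2(u)\phi(u')$ with respect to $(u,u')$ has norm at most $\frac14$. The function

$$\Phi(z)=\tfrac12\|A_mz\|^2+\tfrac12\|z\|^2-\alpha\phi(z_0),\qquad z_i\in\mathbb R^d,$$

is strongly convex with modulus $\frac34$. A force on the first block of the chain moves its last block by an amount which does not decay with $m$.

**Lemma 5.2** *The minimizer $z^*$ of $\Phi$ satisfies $z_m^*=\kappa\xi$, where $\alpha/20\le\kappa\le\alpha$.*

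**Proof.** Let $\hat z\in\mathbb R^{m+1}$ solve $(I+A_m^TA_m)\hat z=(1,0,\dots,0)^T$, so that $\|\hat z\|\le1$. Stationarity gives $z_i^*=\alpha\mu\hat z_i\xi$, where $\mu=\cos(\frac14(\langle z_0^*,\xi\rangle-1))$. Thus $|\langle z_0^*,\xi\rangle|\le\frac14$, and $0.9\le\mu\le1$. It remains to show that $\hat z_m\ge1/15$.

Let $\zeta_i$ correspond to $\hat z$, and put $\tau_i=m(\zeta_{i-1}-\zeta_i)$. The equations for $\hat z$ read

$$\tau_m=\zeta_m,\qquad\tau_i=\tau_{i+1}+\zeta_i/m\quad(0<i<m),\qquad\tau_1+\zeta_0=1 .$$

Recurring backwards, with $\zeta_{i-1}=\zeta_i+\tau_i/m$, we see that every $\tau_i$ and $\zeta_i$ is a positive multiple of $\zeta_m$. The last equation then shows that $\zeta_m>0$. Each backward step increases the larger of the two current quantities by a factor of at most $(1+1/m)^2$. Hence $1=\tau_1+\zeta_0\le2e^2\zeta_m<15\zeta_m$. □

We now join $T$ stages together, so that $N=T(m+2)$. The blocks of $x$ are, in order,

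$$u_1,\ z_{1,0},\dots,z_{1,m},\ \ u_2,\ z_{2,0},\dots,z_{2,m},\ \ \dots,\ \ u_T,\ z_{T,0},\dots,z_{T,m},$$

and $u_t$ is the switch of stage $t$. The matrix $A$ acts as $A_m$ on each chain $z_t$, and as zero on each switch.

Let $\beta_3(u)=\beta(u;\kappa\xi,\kappa/2)$. Put $\theta_1=1$, and $\theta_t=\beta_3(z_{t-1,m})$ for $t>1$. We define

$$G(x)=-\sum_{t=1}^T\big[1-(1-\theta_t)(1-\beta_1(u_t))\big]\phi(u_t)\ -\ \alpha\sum_{t=1}^T\beta_2(u_t)\phi(z_{t,0}), \tag{5.3}$$

and

$$f_0(x)=\tfrac12\|Ax\|^2+\tfrac12\|x\|^2+G(x),\qquad\hat f(x,y)=\tfrac12\|Ax+\eta y\|^2+\tfrac12\|x\|^2+G(x). \tag{5.4}$$

Within each sum in (5.3), different terms involve different blocks. Every term has derivatives of orders up to three bounded by absolute constants. Consequently

$$-10T\le G\le0,\qquad\|\nabla G\|\le C\sqrt T,\qquad\text{and } G\text{ is }(C,C)\text{-smooth}. \tag{5.5}$$

The gradient of $f_0$ cannot be small until the last stage has been completed.

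**Lemma 5.3** *If $\|\nabla f_0(x)\|\le\kappa/8$, then $z_{T,m}$ does not lie in any remote subspace.*

**Proof.** Suppose that $\theta_t=1$, as is true for $t=1$. Then

$$\nabla_{u_t}f_0=u_t-\nabla\phi(u_t)-\alpha\phi(z_{t,0})\nabla\beta_2(u_t).$$

The function $\frac12\|u\|^2-\phi(u)$ is strongly convex with modulus $\frac34$, and is minimized at $\xi$. Taking the inner product with $u_t-\xi$ and using (5.2), we find that $\frac34\|u_t-\xi\|\le\kappa/8$. Hence $\|u_t-\xi\|\le1/24$, and $\beta_2(u_t)=1$.

It follows that $\nabla_{z_t}f_0$ equals $\nabla\Phi(z_t)$, apart from the term

$$-(1-\beta_1(u_{t+1}))\,\phi(u_{t+1})\,\nabla\beta_3(z_{t,m})$$

in its last block when $t<T$. We take the inner product with $z_t-z^*$, and again use (5.2). This gives $\frac34\|z_t-z^*\|\le\kappa/8$, so that $\|z_{t,m}-\kappa\xi\|\le\kappa/6$. In particular $\theta_{t+1}=1$ if $t<T$.

By induction, $\|z_{T,m}-\kappa\xi\|\le\kappa/6$. But a remote subspace is at distance at least $\kappa\sqrt3/2$ from $\kappa\xi$. □

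On the other hand, a Newton call advances through only two blocks, and even a general call advances through only one stage.

**Lemma 5.4** *The function $\hat f$ in (5.4) satisfies (4.5) for $E=0$, with cost $2$ for Newton calls and cost $m+2$ for general calls.*

**Proof.** Let $Z$ be remote, let $p=(x,y)$ and $v$ lie in $\mathcal W^2(k,Z)$, and put $H=\nabla^2\hat f(p)$. Reflecting every block of $x$ and $y$ in the subspace $Z^+$ leaves both $\hat f$ and $p$ unchanged. Hence the gradient at $p$ has all of its blocks in $Z^+$. The reflection also commutes with $H$, so every function of $H$ preserves the set of vectors with all blocks in $Z^+$. We need only identify which blocks lie in $Z$.

Each of $\beta_1$, $\beta_2$ and $\beta_3$ vanishes in a neighbourhood of $Z$. Thus a term of (5.3) vanishes near $x$ if it involves two blocks whose positions exceed $k$. Since the two blocks in a term are adjacent, $G$ depends near $x$ only on the first $k+1$ blocks. By (4.1) and (4.2), $\nabla\hat f(p)$ and $Hv$ lie in $\mathcal W^2(k+1,Z)$.

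Let $t$ be the last stage whose switch $u_t$ is among the first $k+1$ blocks. The terms of all later stages vanish near $x$. So $H$ does not couple those stages to stages $1,\dots,t$, and it acts on them as a matrix with scalar entries. The blocks of $v$ in those stages lie in $Z$, and therefore so do the blocks of $\psi(H)v$, whatever $\psi$ may be. Stage $t$ ends at position $k+m+2$ or earlier, which proves the claim for general calls.

For Newton calls, we split the positions into a *head* and a *tail*, using the same split for $x$ and $y$. There are two cases.

1. If $\|u_t-\xi\|>\frac18$, then $\beta_2$ vanishes near $u_t$. We let the head end with $u_t$. Near $x$, the function $G$ does not depend on the tail.

2. If $\|u_t-\xi\|\le\frac18$, then $\beta_1=1$ near $u_t$, and the terms of stage $t$ do not depend on $\theta_t$. We let the tail begin with $u_t$. Near $x$, the part of $G$ involving the tail is $-\phi(u_t)-\alpha\beta_2(u_t)\phi(z_{t,0})$, whose Hessian has norm at most $\frac12$.

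In both cases neither $A$ nor $\nabla^2G$ couples the head to the tail, the head has at most $k+1$ positions, and $I+\nabla^2G$ is positive definite on the tail. By (4.1), $H$ is the direct sum of a matrix $H_{\rm head}$ and a *positive definite* matrix $H_{\rm tail}$.

Any function of $H_{\rm head}$ affects only the first $k+1$ blocks. On the tail, (2.2) shows that $\psi(H)$ is $aH_{\rm tail}+bH_{\rm tail}^{-1}$. We have already dealt with products with $H$. For the inverse, (4.1) gives

$$H_{\rm tail}^{-1}=S^{-1}\begin{pmatrix}(I+\nabla^2G)^{-1}&0\\0&I\end{pmatrix}S^{-T},$$

with all factors restricted to the tail. The middle factor preserves $\mathcal W^2(k+1,Z)$, as it is the identity beyond position $k+1$. Thus (4.2) shows that $\psi(H)v\in\mathcal W^2(k+2,Z)$. □

### 5.3 Nonconvex functions

We now have all that we need for our second theorem.

**Theorem 5.5** *There is an absolute constant $c>0$ with the following property. Let $L_1,L_2,\Gamma>0$ and*

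$$0<\epsilon\le c\min\{L_1^2/L_2,\ \Gamma^{2/3}L_2^{1/3}\},$$

*and put*

$$K=\Gamma L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}\quad\text{and}\quad J=\Gamma L_2^{1/2}\epsilon^{-3/2}.$$

*Consider any method which makes at most $cK$ calls, of which at most $cJ$ are general. Then there is an $(L_1,L_2)$-smooth function $f$ of $O(K^3)$ variables, with $f(0)-\inf f\le\Gamma$, such that with probability at least $4/5$ every point $p$ at which the method calls satisfies $\|g(p)\|>\epsilon$.*

**Proof.** For integers $m,T\ge1$ to be chosen below, we use (4.4) with $\hat f$ from (5.4), the penalty of Lemma 4.1, and $\gamma=1$. We shall take $\eta\le1$. By (5.5), $f$ is $(C_0m^2,C_0)$-smooth for an absolute constant $C_0$. As $w$ is minimized at the origin, $f(0)-\inf f\le10T$.

Let $c_0=\alpha/320$, so that $c_0\le\kappa/16$. Suppose that $\|\nabla f\|\le c_0$ at a point whose hidden coordinates are $(x,y)$. Take the inner product of the gradient with the point itself. Then (5.5) and the first property in Lemma 4.1 give

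$$\|x\|^2-C\sqrt T\|x\|+\|y\|-n\rho\le\tfrac12(\|x\|+\|y\|).$$

Hence $\|y\|\le Y$, where $Y$ depends only on $m$ and $T$. We choose $\eta$ so that $2m\eta Y\le c_0$. Since

$$\nabla f_0(x)=\nabla_x\hat f(x,y)-\eta A^Ty,$$

it follows that $\|\nabla f_0(x)\|\le2c_0\le\kappa/8$. By Lemma 5.3, the last block of $x$ lies in no remote subspace.

Now consider a method which makes at most $N/4$ calls, of which at most $T/4$ are general. With the costs in Lemma 5.4, its total cost is at most $N/2+T(m+2)/4<N$. By Lemma 4.3, with probability at least $4/5$ we have $\|\nabla f\|>c_0$ at all of its points. By averaging, the same holds for some fixed $U$ and $w$.

It remains to apply (2.3). We take

$$r=\Big(\frac{C_0\epsilon}{c_0L_2}\Big)^{1/2},\qquad\sigma=\frac{\epsilon r}{c_0},\qquad m=\Big\lfloor\Big(\frac{L_1}{L_2r}\Big)^{1/2}\Big\rfloor\qquad\text{and}\qquad T=\Big\lfloor\frac{\Gamma}{10\sigma}\Big\rfloor .$$

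If $c$ is small enough, the restriction on $\epsilon$ ensures that $m,T\ge1$. The rescaled Hessian has Lipschitz constant at most $\sigma C_0/r^3=L_2$, and norm at most $\sigma C_0m^2/r^2=L_2rm^2\le L_1$. The initial gap is at most $10\sigma T\le\Gamma$, and the threshold $c_0$ for the gradient becomes $\sigma c_0/r=\epsilon$.

Finally, $T$ is within absolute constant factors of $J$, and $N=T(m+2)$ is within absolute constant factors of $K$. Thus $cK\le N/4$ and $cJ\le T/4$ for small enough $c$, and the dimension is $800N^3=O(K^3)$. □

## 6 Consequences for trust-region methods

### 6.1 Does an exact preconditioner give a better trust region?

Consider the subproblem

$$\operatorname*{minimize}_{s}\ \ \langle g,s\rangle+\tfrac12\langle s,Hs\rangle\quad\text{subject to}\quad\langle s,Ms\rangle\le\Delta^2, \tag{6.1}$$

where $M$ is $|H|$ with any zero eigenvalues replaced by one. As a preconditioner this could hardly be bettered, since the eigenvalues of $M^{-1}H$ lie in $\{-1,0,1\}$.

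By the characterization of Gay (1981) and Sorensen (1982), a global solution of (6.1) has the form

$$s=-(H+\lambda M)^+g+u,$$

where $\lambda\ge0$, $H+\lambda M$ is positive semi-definite, and $u$ lies in its null space. The multiplier $\lambda$ is determined by the eigenvalues of $H$ and the norms of the projections of $g$ on its eigenspaces.

On the positive eigenspaces, $(H+\lambda M)^+$ acts as $H^+/(1+\lambda)$. The first term of $s$ is therefore the reply to a Newton call. The null space lies within the nonpositive eigenspaces. If $u$ is needed, we take it along the projection of a random vector on this null space, which is again a Newton call. So (6.1) is solved exactly by a bounded number of Newton calls, and we obtain the following result.

**Corollary 6.1** *Consider a method each of whose iterations makes a bounded number of Newton calls and of exact solutions of (6.1), computed as above. Its rules for the radius and for forming the next iterate may be arbitrary and randomized. Then, under the assumptions of Theorems 5.1 and 5.5, and in the dimensions stated there, it needs $\Omega(\sqrt{L_1D^2/\epsilon})$ and $\Omega(\Gamma L_1^{1/2}L_2^{1/4}\epsilon^{-7/4})$ iterations respectively, in the worst case, to succeed with probability at least $1/2$.*

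With $M=I$, suitable rules for the radius give $O(\epsilon^{-3/2})$ iterations on nonconvex problems (Curtis, Robinson and Samadi, 2017). Thus, for functions which are smooth in the Euclidean sense, the unweighted norm permits a strictly better worst-case iteration count than the norm of the exact Hessian. This is a worst-case counterpart of the behaviour reported by Gould et al. (1997), although it does not account for their individual test problems.

### 6.2 Can occasional Euclidean solves make up the difference?

One might hope to use Newton and negative-curvature directions on most iterations, and to solve a Euclidean subproblem only occasionally. The argument above shows that such a subproblem is solved by one general call and a bounded number of Newton calls. Theorem 5.5 therefore rules out any gain in order, in the nonconvex case, until the number of these subproblems is itself of order $J$.

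Neither threshold in that theorem can be raised by more than a constant factor. The method of Li and Lin (2023) succeeds with $O(K)$ gradient evaluations and no general calls. That of Nesterov and Polyak (2006) succeeds with $O(J)$ iterations, each of which needs a bounded number of calls. Likewise, Theorem 5.1 is matched by the method of Nesterov (1983).

## 7 Perspectives and conclusions

We have determined the dimension-free complexity, up to constant factors, of randomized minimization with exact unshifted Newton solves. For both convex and nonconvex functions with Lipschitz gradient and Hessian, and for small tolerances, it is the same as with gradients alone. The reason is that the inverse of the Hessian at a point may be dominated by directions along which the quadratic model is valid only over a negligible fraction of the Newton step. A shift suppresses those directions, whereas a norm built from the Hessian favours them.

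This is not an argument against weighted norms as such. If $f$ is known to be smooth in a fixed $M$-norm, a change of variables gives all the advantages of the Euclidean theory in that norm. Our results show that approximating the Hessian, however well, does not by itself provide such a norm.

Some ill conditioning is unavoidable in examples such as ours. If $H\succeq\mu I$ with $\mu>0$, then $H$ preconditions $H+\lambda I$ with condition number at most $1+\lambda/\mu$, and conjugate gradients can imitate a shifted solve. We do not know the exact complexity of Newton calls for a prescribed modulus of strong convexity.

Nor do we know whether Theorem 5.5 can be proved with only polynomially small scales. Our proof uses the penalty of Lemma 4.1, because the curvature shown by that of Lemma 4.2 could couple the head and the tail in Lemma 5.4. Finally, a modified factorization which raises small *positive* eigenvalues to a threshold is not a Newton call. It would be useful to know how large such a threshold must be before a randomized method can benefit from it.

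## References

Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, **178**, 327–360, 2019.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, **184**, 71–120, 2020.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming*, **185**, 315–355, 2021.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, **20**(6), 2833–2852, 2010.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, **71**(4), 2024.

F. E. Curtis, D. P. Robinson, and M. Samadi. A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization. *Mathematical Programming*, **162**, 1–32, 2017.

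M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

D. M. Gay. Computing optimal locally constrained steps. *SIAM Journal on Scientific and Statistical Computing*, **2**, 186–197, 1981.

N. I. M. Gould, S. Lucidi, M. Roma, and Ph. L. Toint. Solving the trust-region subproblem using the Lanczos method. Report 97/11, 1997. Published in *SIAM Journal on Optimization*, **9**(2), 504–525, 1999.

N. I. M. Gould and J. Nocedal. The modified absolute-value factorization norm for trust-region minimization. *In* 'High Performance Algorithms and Software in Nonlinear Optimization', Kluwer, Dordrecht, 1998.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, **31**(1), 1–14, 2015.

S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

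H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *Journal of Machine Learning Research*, **24**, 2023.

T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, **23**(2), 1092–1125, 2013.

Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, **27**, 372–376, 1983.

Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, **108**, 177–205, 2006.

D. C. Sorensen. Newton's method with a model trust region modification. *SIAM Journal on Numerical Analysis*, **19**(2), 409–426, 1982.

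D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
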